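# The Price of Learning the Evaluator and the Indices Together in Online Contextual Pandora's Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Chen and Wei (2026) model LLM cascading as a contextual Pandora's Box problem with $A$ boxes, an $m$-dimensional reservation index for each box, and a shared $d$-dimensional reward evaluator. Their regret bound contains the product $md$. We show that such an interaction is unavoidable. For all large $A$, all $d\ge2$ and all $T\ge(d+Am)^3$, every policy has regret at least
$$A^{-o(1)}\sqrt{T\big[d+Am+\min\{md,\ A\sqrt{md}\}\big]}$$
on some instance with i.i.d. contexts, known constant costs, and exactly linear rewards and indices. For linear models with independent contexts and well-conditioned reward features, we give a policy that matches this bound, up to $A^{o(1)}$ and logarithmic factors, whenever $d\ge Am$. The policy is not always computationally efficient. In this class, learning both objects can be polynomially harder than learning either one when the other is known.

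## 1. Introduction

A firm that serves requests through a cascade of LLM APIs must learn which API is worth querying and which output is worth deploying. The first question depends on the second, because a query is worth only as much as the outputs it may produce. Those outputs are visible, but a reward is observed only for the one that is deployed.

Belloni, Chen and Wei (2026), henceforth BCW, formalize this as a Pandora's Box problem with *output-mediated feedback*. They parametrize the reward evaluator and the reservation indices, and leave the output distributions unspecified. Under regularity conditions, they prove the regret bound
$$\widetilde O\big([d+Am+A\sqrt{md}]\sqrt T\big).\tag{1}$$
The last term arises when the estimated evaluator is substituted into the equation that defines an index.

One might expect a better policy to remove this term. The model has $d+Am$ parameters, and linear bandits with finitely many actions and non-adaptive contexts have regret of order $\sqrt{(\text{number of parameters})\,T}$, up to logarithms. We show that the corresponding rate $\sqrt{(d+Am)T}$ is unattainable here.

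### 1.1 Our Contributions

First, we prove the lower bound in the abstract (Theorem 1). The hard instances satisfy BCW's Assumptions 1–4. They also satisfy BCW's anti-concentration inequality, with a constant that does not depend on $T$.

Second, we prove an upper bound for linear models with independent contexts and well-conditioned reward features (Theorem 2). For $d\ge Am$, large $A$ and $T\ge(d+Am)^3$, the two bounds determine the minimax regret up to $A^{o(1)}$ and logarithmic factors.

| Regime, with $d\ge Am$ | Minimax regret | Bound (1) |
|---|---|---|
| $d\le A^2/m$ | $\sqrt{mdT}$ | $A\sqrt{mdT}$ |
| $A^2/m\le d\le A^2m$ | $A^{1/2}(md)^{1/4}\sqrt T$ | $A\sqrt{mdT}$ |
| $d\ge A^2m$ | $\sqrt{dT}$ | $d\sqrt T$ |

Third, in the same class we separate the joint problem from its two parts (Corollary 2). Take $m=A^{1/3}$, $d=A^{5/3}$ and $T\ge(d+Am)^3$. Regret $\widetilde O(A^{5/6}\sqrt T)$ is attainable if either the evaluator or the indices are known. If neither is known, regret $A^{1-o(1)}\sqrt T$ is necessary.

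For $d<Am$ both bounds hold, but they need not match.

### 1.2 Related Literature

First, our work belongs to the literature on learning the search problem of Weitzman (1979). Without contexts, the optimal regret is $\widetilde\Theta(\sqrt{AT})$ (Gatmiry et al. 2024, Liu et al. 2025). Atsidakou et al. (2024) introduce parametric contextual indices, and Liu et al. (2025) study a contextual location model. In these models a query reveals a reward, so there is no evaluator to learn. BCW give only upper bounds.

Second, finite-action linear bandits in dimension $D$ have regret $\widetilde O(\sqrt{DT})$ under non-adaptive contexts (Chu et al. 2011). Jin (2026) shows that the rate becomes $\widetilde\Theta(K^{1/4}\sqrt{DT})$ for $K\le D$ actions when the action sets may depend on the history and the parameter. Our lower bound exceeds the parameter count by a polynomial factor with i.i.d. contexts from a known distribution.

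Third, our construction starts from the needle-in-a-haystack instances for misspecified linear models (Du et al. 2020, Lattimore et al. 2020). Weisz et al. (2021) use related instances in realizable reinforcement learning. In a misspecified model, an arbitrary error term conceals the needle. Here that term must be produced exactly by a linear evaluator that the learner can observe. We conceal the evaluator by additive secret sharing, and analyze it through the reduction of noise to erasures of Duc et al. (2014). The difficulty of estimating averages of absolute values (Lepski et al. 1999, Cai and Low 2011) suggested this approach. The new step is to make the reservation index equation decode the shares.

Finally, our upper bound adapts existing tools. It uses online Newton steps (Hazan et al. 2007) and confidence radii enlarged for misspecification (Zanette et al. 2020). In one regime it uses the repair-sequence method of Jin (2026), which we modify for sequential search and for moment equations with unknown slopes.

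### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $e_j$ for a coordinate vector, and $\|v\|_V^2=v^\top Vv$. The letters $c,C$ denote positive universal constants. The notation $\widetilde O$ hides logarithmic factors in $A,m,d,T$ and the dependence on the constant $\kappa$ below. Auxiliary symbols in Sections 3 and 4 are local to their section and its proofs.

## 2. Model

In period $t\in[T]$ the decision-maker (DM) sees a context $x_t$. Contexts are exogenous and independent across periods. Box $a\in[A]$ holds an output $\omega_{at}\sim p_a(\cdot\mid x_t)$. Given $x_t$, outputs are independent across boxes and of the past.

The DM queries boxes sequentially, each at most once. A query reveals $\omega_{at}$ and incurs an observed cost $c_a(x_t,\omega_{at})\in(0,1)$. The DM then deploys the output of one queried box $a_t$ and observes a reward in $[0,1]$. The law of this reward depends only on $(x_t,\omega_{a_tt})$. Its mean $\mu^*(x_t,\omega_{a_tt})$ is the *value* of that output.

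The reservation index $\sigma_a(x)$ is the unique solution of
$$\mathbb E\big[(\mu^*(x,\omega)-\sigma_a(x))^+\big]=\mathbb E[c_a(x,\omega)],\qquad\omega\sim p_a(\cdot\mid x).\tag{2}$$

**Assumption 1 (Linear specification).** For known feature maps $\phi\in\mathbb R^d$ and $\psi\in\mathbb R^m$ of norm at most one,
$$\mu^*(x,\omega)=\theta^\top\phi(x,\omega),\qquad\sigma_a(x)=\tfrac18+\rho_a^\top\psi(x),$$
where $\|\theta\|_2\le1$ and $\|\rho_a\|_2\le\frac1{16}$.

Thus every index lies in $[\frac1{16},\frac3{16}]$.

**Assumption 2 (Well-conditioned good outputs).** For a known constant $\kappa\in(0,\frac18]$ and all $a,x$,
$$\mathbb E_{\omega\sim p_a(\cdot\mid x)}\big[\phi\phi^\top\,\mathbb I\{\mu^*>\tfrac3{16}\}\big]\succeq\tfrac\kappa dI.$$

Taking traces gives $\mathbb P(\mu^*>\frac3{16})\ge\kappa$, which is BCW's local-mass condition. Conversely, Assumption 2 holds, with a smaller constant, if local mass holds and $\mathbb P(|v^\top\phi|\le u\mid x)\le C\sqrt d\,u$ for all unit $v$ and all $u>0$. It is therefore a dimension-explicit, per-context counterpart of their anti-concentration assumption. Our upper bound does not cover their nonlinear links or their unconditional version of that assumption.

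### 2.1 DM's Problem and Minimax Regret

Utility is the deployed value minus the query costs. Regret is the expected utility lost over $T$ periods relative to the oracle that knows the instance. Let $R_T^*$ be the minimax regret under Assumptions 1–2, for the worst choice of known feature maps.

Write $K_a=\min\{\mu^*(x_t,\omega_{at}),\sigma_a(x_t)\}$. We use the following form of Weitzman's theorem (Kleinberg et al. 2016; BCW, Proposition 1 and its proof). Given the past and $x_t$,
$$\text{oracle utility}=\mathbb E\max_aK_a,\qquad\text{utility of any policy}\le\mathbb E\,K_{a_t}.\tag{3}$$

## 3. Hard Instances and Lower Bound

**Theorem 1.** *There are universal constants $A_0,C$ such that, for $A\ge A_0$, $m\ge1$, $d\ge2$ and $T\ge(d+Am)^3$,*
$$R_T^*\ \ge\ e^{-C\sqrt{\ln A\,\ln\ln A}}\sqrt{T\big[d+Am+\min\{md,\ A\sqrt{md}\}\big]}.$$
*The bound holds with i.i.d. uniform contexts, Bernoulli rewards and known constant costs.*

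The idea is as follows. Let each box be better by $\varepsilon$ at one unknown context among many. A linear index of dimension $m$ must then also vary, by about $\varepsilon/\sqrt m$, at the other contexts. Ordinarily this variation would reveal the good context. We arrange for it to come entirely from the values of the outputs, while the law of the outputs at those contexts stays fixed. To detect it, the DM has to learn individual values to accuracy $\varepsilon/\sqrt m$, which takes about $md/\varepsilon^2$ queries. The alternative is to search the contexts directly.

### 3.1 A Template and a Search Lemma

We identify an output with its feature vector $\phi=(\phi_0,\phi')\in\mathbb R\times\mathbb R^{d-1}$. Rewards are Bernoulli, and
$$\theta=(\tfrac12,\tau z),\qquad z\in\{\pm1\}^{d-1},\quad0\le\tau\le\tfrac1{100},\quad d\tau^2\le\tfrac34.$$
Each query returns one of two kinds of output, with probability $\frac12$ each.

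- A *high* output has $\phi_0=\frac34$ with probability $\frac12+p$, and $\phi_0=\frac12$ otherwise. Independently, $\phi'=\pm e_j/2+\xi$, with a uniform sign and uniform $j$. We call $p\in[0,\frac14]$ the *tilt*.
- A *low* output has $\phi_0\in[\frac15,\frac13]$ and $\phi'=f+\xi$, where $\|f\|_1\le\frac12$. Each construction specifies the law of $(\phi_0,f)$.

The noise $\xi$ is independent and uniform on $[-\nu,\nu]^{d-1}$, with $0<\nu\le1/(16d)$. By default $\nu=1/(16d)$. High outputs have values above $\frac3{16}$, with mean $\frac5{16}+\frac p8$. Low outputs have values below $\frac3{16}$.

**Lemma 1 (Regularity).** *Every template instance satisfies $\|\phi\|_2,\|\theta\|_2\le1$ and Assumption 2 with $\kappa=\frac18$. For every box, context, unit vector $v$ and $u>0$, it satisfies $\mathbb P(|v^\top\phi|\le u)\le(8\sqrt d/\nu)\,u$.*

Our choices of $\nu$ do not depend on $T$. Hence, for fixed $A,m,d$, BCW's Assumption 5 holds for all large $T$. Their Assumptions 1–4 hold once the affine links are extended smoothly outside the ranges we use.

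A *cell* is a pair (context, box). A *$(J,B,\varepsilon)$-search family* is a prior on template instances with $J$ equally likely contexts and $J$ disjoint sets of $B$ cells, called *haystacks*. The instance is determined by independent parameters, one for each haystack. The parameter of a haystack includes a uniformly random cell in it, called its *needle*. With $n_{\rm tot}=3200T$ and $n_0=\lceil100n_{\rm tot}/J\rceil$, we require four properties.

- **(S1)** All costs equal a known constant of at least $\frac1{16}$. Each cell has a fixed output law with tilt zero, except that a needle has a tilt of at most $9\varepsilon$.
- **(S2)** Needles have index $\frac18+\varepsilon$, and other cells have index at most $\frac18+\frac\varepsilon8$. All values are at least $\frac18-\frac\varepsilon4$.
- **(S3)** With probability at least $\frac13$, a given needle is the only needle in its context.
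- **(S4)** Fix a policy, a haystack $h$ and the parameters of all other haystacks. Remove the tilt at the needle of $h$. Halt after $n_{\rm tot}$ queries in total or $n_0$ queries in $h$, whichever comes first. Then the laws of the DM's observations, given any two positions of this needle, are within $0.01$ in total variation.

**Lemma 2 (Search).** *There are universal $B_0,c_1>0$ such that the following holds. Let $B\ge B_0$, $T\ge JB$ and $\varepsilon=c_0\sqrt{JB/T}$ with $0<c_0\le c_1$. Then every policy has average regret at least $\varepsilon T/32$ on a $(J,B,\varepsilon)$-search family.*

From now on, $c_0\le c_1$ is a sufficiently small universal constant. Standard constructions give the first two terms of Theorem 1.

**Proposition 1.** *Under the conditions of Theorem 1, $R_T^*\ge c\sqrt{(d+Am)T}$.*

### 3.2 The Index Equation as a Decoder

Equation (2) averages a convex function of the values. The next lemma shows that such an average can compute any bounded function of a sum of signs, up to a constant and a scale factor.

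**Lemma 3 (Decoder).** *Let $w\ge2$ be even and let $F:\{-w,-w+2,\dots,w\}\to[-1,1]$. There is a random affine function $W(y)=W_0+\langle W',y\rangle$, with $|W_0|\le4w$ and $\|W'\|_1\le2w$, such that for every $y\in\{\pm1\}^w$,*
$$|W(y)|\ge1,\qquad\mathbb E|W(y)|=C_w+\frac{F(\sum_jy_j)}{2(w+1)}.$$
*The constant $C_w\in[1,6w]$ depends only on $w$.*

Take positive integers $B,k,b,\ell,r$, and set
$$q=2\ell+1,\qquad L=\lceil2\log_2A\rceil,\qquad w=2\ell^2L,\qquad\delta=\big((6\ln A)/\ell\big)^{r/2}.$$
Suppose that $T\ge d^3$ and
$$\max\{B_0,200\}\le B\le A,\quad k\ell^r\le m,\quad kBbw\le d-1,\quad400w^2\delta\le1,\quad w^6\delta^2B\le b\le A.\tag{4}$$
Define
$$J=kB,\qquad\varepsilon=c_0\sqrt{JB/T},\qquad\chi=6(w+1)\delta\varepsilon,\qquad\tau=4w\chi,\qquad\nu=\frac1{8wd}.$$
Then $\tau\le36w^2\delta\varepsilon\le\varepsilon/8$. Since $JB\le d^2$, the template's conditions on $\tau$ hold.

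**Contexts and indices.** Fix codewords $u_1,\dots,u_B\in\{\pm1\}^\ell$ with $|\langle u_i,u_{i'}\rangle|\le\sqrt{6\ell\ln A}$ for $i\ne i'$. They exist because, by Hoeffding's inequality, a random pair fails with probability at most $2A^{-3}$.

Contexts are uniform pairs $(g,i)\in[k]\times[B]$. Let $\psi(g,i)=e_g\otimes(u_i/\sqrt\ell)^{\otimes r}$, padded with zeros. For $a\le B$ and $g\le k$, haystack $(a,g)$ consists of the cells $((g,i),a)$ with $i\in[B]$. Its needle is at a uniform position $i_{ag}$.

Set $\rho_a=\varepsilon\sum_g\psi(g,i_{ag})$ for $a\le B$, and $\rho_a=0$ otherwise. Then $\|\rho_a\|_2\le\varepsilon\sqrt k\le\frac1{16}$. For $a\le B$,
$$\rho_a^\top\psi(g,i)=\varepsilon\big(\langle u_i,u_{i_{ag}}\rangle/\ell\big)^r.\tag{5}$$
This equals $\varepsilon$ at the needle and has absolute value at most $\delta\varepsilon$ elsewhere.

**The evaluator.** Give each haystack $b$ blocks of $w$ coordinates of $z$, with all blocks disjoint. Unused coordinates equal $1$. Each block of haystack $(a,g)$ holds an independent random encoding of $u_{i_{ag}}$, built in two steps.

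1. Write each of the $\ell$ entries of the codeword as a sum, modulo $q$, of $L$ *shares*. The shares are uniform on $\mathbb Z_q$ subject to this constraint, independently across entries.
2. Store each share as a fixed string of $2\ell$ signs whose sum is congruent to it modulo $q$. Such a string exists because $q$ is odd.

Given a block and a context $(g,i)$, form $y\in\{\pm1\}^w$ by multiplying each stored sign by the entry of $u_i$ at the same codeword position. For every realization of the shares,
$$\textstyle\sum_jy_j\equiv\langle u_i,u_{i_{ag}}\rangle\pmod q.\tag{6}$$

**Outputs and costs.** Let $\bar n\in[-\ell,\ell]$ be the residue of $n$ modulo $q$. Let $F(n)$ be $\delta^{-1}(\bar n/\ell)^r$, truncated to $[-1,1]$.

To generate a low output in a cell of haystack $(a,g)$, independently draw a uniform block of that haystack, a function $W$ from Lemma 3, and a uniform sign $\varsigma$. Write $W(y)=W_0+\langle W'',z\rangle$, where $W''$ is supported on the block and does not depend on $z$. Set $\phi_0=\frac14+2\varsigma\chi W_0$ and $f=\varsigma W''/(4w)$. The value of this output is
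$$\tfrac18+\varsigma\chi W(y)+\tau z^\top\xi.\tag{7}$$
For boxes $a>B$, use the constant function $W\equiv C_w$.

Every query costs $\frac3{32}+\chi C_w/4$. Needles have tilt $8\varepsilon+4\chi C_w$, and all other cells have tilt zero.

**Lemma 4 (Exact realizability).** *In every instance of this family, the solution of (2) is $\frac18+\rho_a^\top\psi(x)$ at every cell.*

### 3.3 Regret from the Interaction

Every block determines the needle, but any $L-1$ of its coordinates are independent of the needle. The DM cannot choose the block that a query probes. Its information is therefore spread too thinly to decode any block.

**Lemma 5 (Concealment).** *The family satisfies (S1)–(S4).*

Lemmas 1, 2, 4 and 5 give the following bound.

**Proposition 2.** *If (4) holds and $T\ge d^3$, then $R_T^*\ge c\sqrt{kB^2T}$.*

Theorem 1 follows by choosing the parameters in (4), as we do in Section EC.2.

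## 4. Policy and Upper Bound

**Theorem 2.** *Let $D=d+Am$ and $T\ge2$. Under Assumptions 1–2,*
$$R_T^*\le\widetilde O\Big(\sqrt{T\big[D+\min\{mD,\ A\sqrt{mD}\}\big]}\Big).$$
*If $\theta$ is known, regret $\widetilde O(m\sqrt{AT})$ is attainable. If all $\rho_a$ are known, regret $\widetilde O(\sqrt{dT})$ is attainable.*

### 4.1 Regret Decomposition

A *step* is a decision to query a box or to stop. At a step, let $U$ be the set of unqueried boxes and $v$ the largest value queried so far, with $v=-\infty$ initially. Put $v^*=\max\{v,\max_{a\in U}\sigma_a\}$. The *gap* of the step is $v^*-\sigma_a$ if box $a$ is queried, and $v^*-v$ if the DM stops. The next lemma is in the spirit of the index-gap bounds of Glazebrook (1982).

**Lemma 6.** *The regret of a period is at most the expectation of the sum of its gaps plus the selection error $v-\mu^*(x_t,\omega_{a_tt})$, where $v$ is evaluated at the stop.*

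### 4.2 Results under an Approximate Reward Function

Suppose that, for $n\le T$ periods, the DM has a fixed evaluator $\tilde\mu\in[0,1]$ with $|\tilde\mu-\mu^*|\le\eta$ for a known $\eta$. Let $\tilde v$ be the largest evaluated value queried in the current period, and let $H=\lceil\kappa^{-1}\ln T\rceil$.

The policy makes a *forced stop* when $\tilde v>\frac3{16}-\eta$, when no box remains, or after $H$ queries. It always deploys an output attaining $\tilde v$. All other steps are *free*, and there are at most $N=nH$ of them.

Let $n_a$ count the queries of box $a$ so far, and let $V_a=I+\sum\psi\psi^\top$ over those queries. Write $\|\psi\|_a=\|\psi\|_{V_a^{-1}}$. Let $\Pi_a$ be the $V_a$-norm projection onto the Euclidean ball of radius $\frac1{16}$. Define
$$\iota=\ln(2AN),\qquad\beta_a=\kappa^{-2}(4\eta^2n_a+12m\iota),\qquad\beta=\kappa^{-2}(4\eta^2N+12Am\iota),$$
$$\alpha=\big(A\sqrt{m\beta}/N\big)^{1/2},\qquad\gamma=\frac{\alpha N}{Am},\qquad M=\Big\lceil\frac\beta{4\alpha\gamma}\Big\rceil=\big\lceil\sqrt{m\beta}/4\big\rceil.$$

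A *tracker* holds vectors $\hat\rho_a$, initially zero, and predicts $\hat\sigma_a=\frac18+\hat\rho_a^\top\psi$. A query of box $a$ reveals the function $y(u)=(\tilde\mu(x,\omega)-u)^+-c_a(x,\omega)$. After $V_a$ is updated, the tracker sets
$$\hat\rho_a\leftarrow\Pi_a\big(\hat\rho_a+\kappa^{-1}y(\hat\sigma_a)V_a^{-1}\psi\big).$$
Before a step, a tracker may also *repair* box $a$ with a sign $\pm$:
$$\hat\rho_a\leftarrow\Pi_a\big(\hat\rho_a\pm(\gamma+\alpha/\|\psi\|_a^2)V_a^{-1}\psi\big).$$
A repair does nothing if $\psi=0$. It is *justified* if $\pm(\sigma_a-\hat\sigma_a)>\gamma\|\psi\|_a^2+\alpha$.

**Lemma 7 (Tracking).** *Consider a tracker whose repairs are non-anticipating and justified. Let $M_a$ count its repairs of box $a$. With probability at least $1-1/N$, at all times and for all $a$,*
$$\|\rho_a-\hat\rho_a\|_{V_a}^2+\tfrac12\sum_{\text{queries of }a}(\sigma_a-\hat\sigma_a)^2+4\alpha\gamma M_a\le\beta_a.$$

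Below, $\hat\sigma_a$ refers to the *base tracker*, which never repairs. At free steps the policy follows Rule I if $m\beta\le A^2$, and Rule II otherwise.

**Rule I.** Compare $\tilde v$ with $\hat\sigma_a+\sqrt{\beta_a}\|\psi\|_a$ for $a\in U$. Stop or query according to which is largest.

**Rule II.** Put $g_a=\min\{1,\gamma\|\psi\|_a^2\}$ and $u=\max\{\tilde v,\max_{a\in U}(\hat\sigma_a+g_a)\}$. Run the expert algorithm EXP4-IX on the actions $\{0,1,\dots,A\}$.

- Action $a\in U$ queries box $a$ and earns the surrogate reward $\hat\sigma_a+(2g_a+y(\hat\sigma_a))/\kappa$.
- Any other action executes the stop or query that attains $u$, and earns $u$.
- There is one expert $e$ for each list of at most $M$ triples (step, box, sign). It runs a tracker with those repairs, which gives predictions $\hat\sigma_a^e$. It recommends a maximizer of $\hat\sigma_a^e+g_a$ over $U$ if the maximum exceeds $u$, and action $0$ otherwise.

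The repair experts follow Jin (2026). They are too numerous for Rule II to run in polynomial time. Neither rule uses the observed rewards.

**Proposition 3.** *With $D_\eta=Am+n\eta^2$, the regret over the $n$ periods is*
$$\widetilde O\Big(\sqrt{n\big[D_\eta+\min\{mD_\eta,\ A\sqrt{mD_\eta}\}\big]}\Big).$$

### 4.3 Results under Unknown Reward Function

Divide time into epochs $j=0,1,\dots$ of length $2^j$, truncating the last. Restart the policy of Section 4.2 in each epoch, with $\eta_0=1$ and
$$\eta_j=\min\Big\{1,\ C_0\sqrt{d\ln(AdT)/(\kappa2^j)}\Big\}\quad(j\ge1),$$
where $C_0$ is a large constant. If $\eta_j=1$, use $\tilde\mu\equiv0$. Otherwise fit $\hat\theta_j$ by least squares to the deployments of epoch $j-1$, and let $\tilde\mu$ be $\hat\theta_j^\top\phi$ truncated to $[0,1]$.

Section EC.3 shows that this policy attains the bound in Theorem 2. Comparing the two theorems gives our main conclusions.

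**Corollary 1 (Minimax rate).** *Under Assumptions 1–2, let $A\ge A_0$, $d\ge Am$ and $T\ge(d+Am)^3$. Up to $A^{o(1)}$ and logarithmic factors,*
$$R_T^*\asymp\sqrt{T\big[d+\min\{md,\ A\sqrt{md}\}\big]}.$$

**Corollary 2 (Separation).** *Under Assumptions 1–2, let $A=m^3$, $d=m^5$ and $T\ge(d+Am)^3$. If either $\theta$ or $(\rho_a)_a$ is known, regret $\widetilde O(A^{5/6}\sqrt T)$ is attainable. If neither is known, $R_T^*\ge A^{1-o(1)}\sqrt T$. For $T$ polynomial in $A$, the ratio is at least $A^{1/6-o(1)}$.*

## 5. Conclusion

Output-mediated feedback makes the two learning problems in a cascade interact. The evaluator can move a reservation index in ways that reward observations are slow to reveal, even when both models are exactly linear. When $Am\le d\le A^2/m$, the optimal regret in our class has order $\sqrt{mdT}$, up to $A^{o(1)}$ and logarithmic factors. There the factor $A$ in BCW's interaction term can be removed, while $\sqrt{md}$ cannot.

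The exact rate for $d<Am$ remains open. Our hard instances also place many values very close to the indices. It would be useful to know whether a smoothness condition on the value distributions removes the interaction.

---

# Electronic Companion

## EC.1 Proofs for Section 3.1

**Proof of Lemma 1.** We have $\phi_0\le\frac34$ and $\|\phi'\|_1\le\frac9{16}$, so $\|\phi\|_2\le1$. Also $\|\theta\|_2^2\le\frac14+d\tau^2\le1$.

For a high output, $\phi'$ is centered and independent of $\phi_0\ge\frac12$, and $\mathbb E[\phi'\phi'^\top]\succeq I/(4d)$. High outputs have probability $\frac12$, which gives Assumption 2.

Let $v=(v_0,v')$ be a unit vector. If $\|v'\|_2\ge\frac18$, then $|v_j|\ge1/(8\sqrt d)$ for some $j\ge1$. Given everything except $\xi_j$, the variable $v^\top\phi$ has density at most $4\sqrt d/\nu$. If $\|v'\|_2<\frac18$, then $|v^\top\phi|\ge\frac{0.99}5-\frac9{128}>\frac1{10}$. The inequality holds in both cases. ∎

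**Proof of Lemma 2.** We may assume that the average regret is at most $T$. Let $Q$ be the total number of queries. The oracle's utility is nonnegative, and the policy's total utility is at most $T-Q/16$. Hence $\mathbb EQ\le32T$ and $\mathbb P(Q\ge n_{\rm tot})\le0.01$. When $Q<n_{\rm tot}$, at most $J/100$ haystacks receive $n_0$ queries.

Let $n_*=\lceil100n_0/B\rceil\le CT/(JB)$. Say that haystack $h$ is *interrupted* once the total number of queries reaches $n_{\rm tot}$, the number in $h$ reaches $n_0$, or the number at its needle reaches $n_*$. Averaged over $h$, the first two causes have probability at most $0.02$.

For the third cause, fix the other haystacks and consider the halted experiment in (S4). Let $E_i$ be the event that cell $i$ of $h$ is queried at least $n_*$ times. Let $P_i$ and $P_i^0$ be the laws given that the needle is at $i$, with and without its tilt.

At most $n_0$ queries fall in $h$, so $\sum_iP_1^0(E_i)\le n_0/n_*\le B/100$. By (S4), $P_i^0(E_i)\le P_1^0(E_i)+0.01$.

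To decide $E_i$, we may also halt at the $n_*$-th query of cell $i$. Each such query contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence between $P_i$ and $P_i^0$, and nothing else contributes. The divergence is thus at most $Cn_*\varepsilon^2\le C'c_0^2$. For small $c_1$, Pinsker's inequality gives $P_i(E_i)\le P_i^0(E_i)+0.01$.

The third cause therefore has probability at most $0.03$. The average probability of interruption is at most $0.05$.

Now consider a period whose context contains exactly one needle. Let $q_t$ be the conditional probability that this needle is queried. By (3) and (S2), the oracle earns at least $\frac18+\frac\varepsilon2-\frac\varepsilon8$, while the policy earns at most $\frac18+\frac\varepsilon8+\varepsilon q_t$. The regret of the period is at least $\varepsilon/4-\varepsilon q_t$.

Let $t_h$ be the period in which $h$ is interrupted, or $T$ if it never is. The event $\{t\le t_h\}$ is determined before period $t$. The needle of $h$ is queried at most $n_*$ times through period $t_h$. Since every period has nonnegative regret, the average regret is at least
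$$\sum_h\mathbb E\Big[\mathbb I\{\text{the needle of }h\text{ is alone in its context}\}\Big(\frac{\varepsilon t_h}{4J}-\varepsilon n_*\Big)\Big]\ge\frac{\varepsilon T}4\Big(\frac13-0.05\Big)-\frac{C\varepsilon T}B.$$
This is at least $\varepsilon T/32$ when $B_0$ is large. ∎

**Proof of Proposition 1.** *The term $Am$.* Let contexts be uniform on $[m]$, with $\psi(x)=e_x$. The $A$ cells of each context form a haystack. Take $\tau=0$, cost $\frac3{32}$, and low outputs with $(\phi_0,f)=(\frac14,0)$. Give needles tilt $8\varepsilon$, where $\varepsilon=c_0\sqrt{Am/T}$.

By (2), needles have index $\frac18+\varepsilon$ and other cells have index $\frac18$. Thus $\|\rho_a\|_2\le\varepsilon\sqrt m\le\frac1{16}$. Properties (S1)–(S4) are immediate, and Lemma 2 gives regret at least $c\sqrt{AmT}$.

*The term $d$.* Let contexts be uniform on $[d-1]$, and let $z$ be uniform. Take $\psi\equiv e_1$, no tilts, and $\tau=c_0\sqrt{(d-1)/T}$. Low outputs have $\phi_0=\frac15$. They have $f=e_x/2$ in box 1, $f=-e_x/2$ in box 2, and $f=0$ in other boxes. Boxes 1 and 2 cost $\frac3{32}$ and so have index $\frac18$. The others cost $\frac{23}{160}$ and so have index $\frac1{16}$.

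With probability $\frac14$, boxes 1 and 2 both hold low outputs. In that case $z_{x_t}$ determines which of the two maximizes $K_a$, and every other box falls short by at least $\tau/2$.

Let $\Delta_j(z)$ be the total variation distance between the laws of the full history under $z$ and under $z$ with coordinate $j$ flipped. The corresponding divergence is at most $C\tau^2\,\mathbb E_z\sum_t\phi_{tj}^2$, where $\phi_t$ is the deployed feature. These divergences sum over $j$ to at most $C\tau^2T$. By the Pinsker and Jensen inequalities, the average of $\Delta_j(z)$ over $j$ and $z$ is at most $\frac12$.

Given the past, the law of the current context, outputs and selection does not depend on $z$. Condition on $x_t=j$ and on both outputs being low. The probabilities of a wrong selection under the two signs of $z_j$ then sum to at least $1-\Delta_j(z)$. By (3), the average regret is at least $T\cdot\frac14\cdot\frac14\cdot\frac\tau2\ge c\sqrt{dT}$. ∎

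## EC.2 Proofs for the Interaction Term

**Proof of Lemma 3.** Write $Z=\sum_jy_j$. Let $s$ be a uniform sign, and recall that $\mathbb E|a+sb|=\max\{|a|,|b|\}$.

First draw $n$ uniformly from $\{-w,-w+2,\dots,w\}$, and put
$$W_1=2(Z-n)+s\,(2+F(n)).$$
Here $2+F(n)\in[1,3]$, while $|2(Z-n)|$ is either zero or at least $4$. Hence $|W_1|\ge1$, and
$$\mathbb E|W_1|=\frac{\sum_n2|Z-n|+2+F(Z)}{w+1}=\frac{Z^2+w(w+2)+2+F(Z)}{w+1}.$$

Next draw $j,j'$ independently and uniformly from $[w]$, and put
$$W_2=\lambda(y_j-y_{j'})+s,\qquad\lambda=\frac12+\frac{w^2}{w+1}\in[1,w].$$
Again $|W_2|\ge1$. Since $\mathbb P(y_j\ne y_{j'})=(1-Z^2/w^2)/2$,
$$\mathbb E|W_2|=1+(2\lambda-1)\frac{1-Z^2/w^2}2=1+\frac{w^2-Z^2}{w+1}.$$

Let $W$ be $W_1$ or $W_2$ with equal probability. The terms in $Z^2$ cancel, which gives the stated identity. The coefficient bounds are immediate and imply $|W|\le6w$. Taking $F\equiv0$ shows that $C_w\in[1,6w]$. ∎

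**Proof of Lemma 4.** The noise $\zeta=\tau z^\top\xi$ is centered and satisfies $|\zeta|\le\tau d\nu=\chi/2$.

Consider a cell of a haystack that is not its needle, and put $s=\rho_a^\top\psi(x)$. Then $|s|\le\delta\varepsilon\le\chi/2$, so $|\zeta-s|\le\chi\le\chi|W(y)|$. Averaging over the sign $\varsigma$ in (7) gives
$$\mathbb E_\varsigma\big(\varsigma\chi W(y)+\zeta-s\big)^+=\tfrac12\big(\chi|W(y)|+\zeta-s\big).$$
By (5), (6) and the choice of the codewords, $F(\sum_jy_j)=s/(\delta\varepsilon)$ for every block. Lemma 3 therefore gives $\chi\,\mathbb E|W(y)|=\chi C_w+3s$. Adding the contributions of high and low outputs,
$$\mathbb E\big(\mu^*-\tfrac18-s\big)^+=\tfrac12\big(\tfrac3{16}-s\big)+\tfrac14\big(\chi C_w+3s-s\big)=\tfrac3{32}+\tfrac14\chi C_w.$$
The right side is the cost. For boxes $a>B$, the same computation applies with $s=0$.

At a needle, every low output has value within $6w\chi+\chi/2\le2\tau\le\varepsilon/4$ of $\frac18$. Only high outputs exceed $\frac18+\varepsilon$. With $p=8\varepsilon+4\chi C_w$,
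$$\mathbb E\big(\mu^*-\tfrac18-\varepsilon\big)^+=\tfrac12\big(\tfrac3{16}+\tfrac p8-\varepsilon\big)=\tfrac3{32}+\tfrac14\chi C_w.\qquad∎$$

**Proof of Lemma 5.** Apart from the tilts, the output laws depend on neither $z$ nor the needles. The tilt is at most $8\varepsilon+6\tau\le9\varepsilon$, so (S1) holds. Lemma 4 and the bound on low values in its proof give (S2). Property (S3) holds because $(1-1/B)^{B-1}\ge1/e$.

For (S4), fix $h$ and the other haystacks, and consider the halted experiment without the tilt in $h$. The parameter of $h$ now affects the observations only through the rewards.

*Step 1: simulating rewards.* Give each coordinate $j\ge1$ a *tape* of independent Bernoulli$(\frac12+8\tau z_j)$ bits. Each queried output independently *points* to coordinate $j$ with probability $|\phi_j|/8$, and otherwise points nowhere.

If the deployed output points to $j$, its reward is the next unread bit of tape $j$, complemented when $\phi_j<0$. If it points nowhere, its reward is an independent Bernoulli variable with mean
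$$\frac{\phi_0/2-\|\phi'\|_1/16}{1-\|\phi'\|_1/8}\in[0,1].$$
The mean reward is $\phi_0/2+\tau z^\top\phi'$, as required.

*Step 2: few bits are read.* Let $j$ lie in a block of $h$. Given the past, a query points to $j$ with probability at most
$$\mathbb E|\phi_j|\le\frac{\mathbb I\{\text{the queried cell is in }h\}}b+\frac3d.$$
Since $Jb\le d$, these probabilities sum before the halt to at most
$$n_0/b+3n_{\rm tot}/d\le\bar n:=C_1T/(Jb),$$
for a universal $C_1\ge1$. Note that $\bar n\ge T/d\ge d^2$.

The number $N_j$ of outputs pointing to $j$ therefore satisfies $\mathbb E\,2^{N_j}\le e^{\bar n}$. With $n_1=\lceil3\bar n\rceil$, Markov's inequality gives $\mathbb P(N_j>n_1)\le e^{-\bar n}$. Replace all bits after the first $n_1$ on the tapes of $h$ by zeros. This changes the law of the observations by at most $de^{-d^2}$ in total variation.

*Step 3: reduction to erasures.* Let $P_+$ and $P_-$ be the laws of $n_1$ tape bits when $z_j=1$ and $z_j=-1$. By Pinsker's inequality and (4), their total variation distance $p_0$ satisfies
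$$p_0\le C\tau\sqrt{n_1}\le C'c_0\,w^2\delta\sqrt{B/b}\le\frac1{2w}$$
when $c_0$ is small. Write $P_\pm=(1-p_0)Q+p_0Q_\pm$ for probability laws $Q,Q_+,Q_-$.

We may thus generate the tapes by *exposing* each coordinate with probability $p_0$, independently of each other and of $z$. An unexposed tape has law $Q$ regardless of $z_j$. The probability that some block of $h$ has at least $L$ exposed coordinates is at most
$$b\,(wp_0)^L\le b\,2^{-L}\le1/A.$$

Otherwise, the exposed coordinates in each block involve at most $L-1$ of the $L$ shares of any codeword entry. Those shares are independent and uniform, wherever the needle is. Given such an exposed set, the law of the truncated tapes, and hence of the observations, does not depend on the needle.

The distance in (S4) is therefore at most $1/A+2de^{-d^2}\le0.01$. ∎

**Proof of Theorem 1.** Put $m_*=\min\{m,A\sqrt{m/d}\}$, so that $\min\{md,A\sqrt{md}\}=dm_*$. Let $\Gamma=\exp(C_2\sqrt{\ln A\ln\ln A})$ for a large universal $C_2$. If $dm_*\le\Gamma(d+Am)$, the theorem follows from Proposition 1.

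Suppose instead that $dm_*>\Gamma(d+Am)$. Then $m_*>\Gamma$. Also $A\sqrt{md}\ge dm_*>Am$, so $d>m$ and $m_*<A$. Choose
$$r=\big\lceil\sqrt{\ln A/\ln\ln A}\big\rceil,\qquad\ell=\lfloor m_*^{1/r}\rfloor,\qquad E=(12\ln A)^r.$$
Then $2^{-r}m_*\le\ell^r\le m_*$, and so $\delta^2\le E/m_*$. Since $\ell\le A^{1/r}$, we can fix $C_2$ so that $\Gamma\ge400^2w^7E$. This gives $400w^2\delta\le1$.

Next set
$$S=dm_*/\Gamma,\qquad B=\min\{A,\lfloor\sqrt S\rfloor\},\qquad k=\lfloor S/B^2\rfloor,\qquad b=\lceil w^6EB/m_*\rceil.$$
We verify the rest of (4).

- Since $S>Am\ge m_*^2$, we have $B\ge m_*/2>\Gamma/2$. This exceeds $\max\{B_0,200\}$ for large $A$.
- If $B<A$, then $k=1$. If $B=A$, then $k\le dm_*/A^2\le m/m_*$. In both cases $k\ell^r\le m$.
- We have $w^6\delta^2B\le b\le2w^6EB/m_*\le B\le A$.
- We have $kBbw\le2w^7ES/m_*=2w^7Ed/\Gamma\le d-1$.

Finally, $kB^2\ge S/2$. Proposition 2 gives $R_T^*\ge c\sqrt{Tdm_*/\Gamma}$, which proves the theorem. ∎

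## EC.3 Proofs for Section 4

We use three published results.

- **Elliptical potential** (Abbasi-Yadkori et al. 2011, Lemma 11). If $V_a$ starts at $I$ and receives at most $N$ vectors of norm at most one, then $\sum\|\psi\|_a^2\le2m\ln(1+N)$. Each norm is taken before the update.
- **EXP4-IX** (Neu 2015, Theorem 2). Take $K$ actions, $E\ge2$ experts and $N$ rounds, with advice and $[0,1]$-valued rewards that may depend on the past. With probability at least $1-\delta$, the total reward of EXP4-IX is at least that of every expert minus $C\sqrt{KN\ln E}\,\ln(2/\delta)$.
- **Matrix Chernoff bound** (Tropp 2011, Theorem 3.1). Take adapted $d\times d$ matrices $0\preceq X_t\preceq I$ whose conditional means sum to at least $\lambda I$. Then $\sum_tX_t\succeq\frac\lambda2I$ with probability at least $1-de^{-\lambda/8}$.

**Proof of Lemma 6.** Put $G(U,v)=\mathbb E\max\{v,\max_{a\in U}K_a\}$. By (3), its initial value is the oracle's utility. At a stop, $G(U,v)-v$ is at most the gap.

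At a query of box $a$, let $\mu_a$ be the value drawn, and let $Y=\max\{v,\max_{a'\in U\setminus\{a\}}K_{a'}\}\le v^*$. By (2),
$$G(U,v)+\mathbb Ec_a-\mathbb E\,G\big(U\setminus\{a\},\max\{v,\mu_a\}\big)=\mathbb E\big[\max\{Y,K_a\}-\max\{Y,\mu_a\}+(\mu_a-\sigma_a)^+\big].$$
The integrand vanishes when $\mu_a\le\sigma_a$. Otherwise it equals $(Y-\sigma_a)^+-(Y-\mu_a)^+\le v^*-\sigma_a$. Summing over the steps and adding the selection error proves the lemma. ∎

**Proof of Lemma 7.** On $[\frac1{16},\frac3{16}]$, the function $u\mapsto\mathbb E(\mu^*-u)^+$ decreases at a rate between $\kappa$ and $1$. With $\Delta=\sigma_a-\hat\sigma_a$, the conditional mean of $y=y(\hat\sigma_a)$ therefore satisfies
$$|\mathbb Ey-\lambda\Delta|\le\eta\quad\text{for some }\lambda\in[\kappa,1].\tag{8}$$
Let $\zeta=y-\mathbb Ey$. It is conditionally 1-sub-Gaussian because $|y|\le1$.

The potential $\|\rho_a-\hat\rho_a\|_{V_a}^2$ starts at no more than $1/256$, and projections do not increase it. Expanding the square shows that a query increases it by at most
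$$\Delta^2-\frac2\kappa\Delta y+\frac{\|\psi\|_a^2}{\kappa^2}\ \le\ -\frac34\Delta^2-\frac2\kappa\Delta\zeta+\frac{4\eta^2+\|\psi\|_a^2}{\kappa^2}.$$
Here we used (8) and $2\eta|\Delta|/\kappa\le\Delta^2/4+4\eta^2/\kappa^2$.

By the maximal inequality for exponential supermartingales, with probability at least $1-1/(AN)$ we have, at all times,
$$-\frac2\kappa\sum\Delta\zeta\le\frac14\sum\Delta^2+\frac8{\kappa^2}\ln(AN).$$

For a justified repair, put $s=\gamma+\alpha/\|\psi\|_a^2$, so that $|\Delta|\ge s\|\psi\|_a^2$. The potential changes by at most
$$-2s|\Delta|+s^2\|\psi\|_a^2\le-s^2\|\psi\|_a^2\le-4\alpha\gamma.$$
Sum all the changes, apply the elliptical potential bound, and take a union bound over $a$. ∎

**Proof of Proposition 3.** We apply Lemma 6. The selection error is at most $2\eta$. A stop forced by $\tilde v>\frac3{16}-\eta$ has gap at most $2\eta$, and every output of value above $\frac3{16}$ forces such a stop. Hence $H$ queries pass without one with probability at most $(1-\kappa)^H\le1/T$. A stop with no box remaining has gap zero.

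All gaps are at most one, so these terms contribute at most $4n\eta+1$. It remains to bound the gaps of free steps. The failure events below have probability $O(1/N)$ and contribute $O(1/\kappa)$.

*Rule I.* By Lemma 7, $|\sigma_a-\hat\sigma_a|\le\sqrt{\beta_a}\|\psi\|_a$. A stop thus has gap at most $\eta$, and a query of box $a$ has gap at most $\eta+2\sqrt{\beta_a}\|\psi\|_a$. Use the final values of $n_a$ and $\beta_a$, which satisfy $\sum_an_a\le N$ and $\sum_a\beta_a\le\beta$. By the Cauchy–Schwarz inequality, the gaps sum to at most
$$N\eta+2\sum_a\sqrt{2m\iota\,n_a\beta_a}\le N\eta+2\sqrt{2m\iota N\beta}.\tag{9}$$

*Rule II.* At each free step, draw a fresh output for every unqueried box, and reveal only the one that is queried. This leaves the law of the process unchanged and defines a surrogate reward in $[-4/\kappa,4/\kappa]$ for every action. Let $X(\cdot)$ denote the conditional means of these rewards. Pad the sequence to $N$ steps with zero rewards.

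Consider the *ideal* tracker, which knows $(\rho_a)_a$ and makes justified repairs before each step until none is available. This process terminates, because each repair lowers a nonnegative potential by at least $4\alpha\gamma$. Its predictions $\sigma_a^\circ$ satisfy
$$|\sigma_a-\sigma_a^\circ|\le g_a+\alpha\quad\text{for all }a.\tag{10}$$
If $g_a=1$, this inequality is trivial. Let $a^\circ$ be its recommendation, defined as for an expert. We claim that
$$X(a^\circ)\ge v^*-2(\alpha+\eta)/\kappa.\tag{11}$$

If $a^\circ=0$, then $u\ge\sigma_a^\circ+g_a\ge\sigma_a-\alpha$ for all $a\in U$. Also $u\ge\tilde v\ge v-\eta$. This gives (11).

If $a^\circ=a\in U$, then $\sigma_a^\circ+g_a$ is maximal over $U$ and exceeds $u$. Hence $\sigma_a^\circ+g_a\ge v^*-\alpha-\eta$ and $\sigma_a^\circ>\hat\sigma_a$. By (10), $\sigma_a-\hat\sigma_a\ge-(g_a+\alpha)$. Applying (8) and then (10),
$$\begin{aligned}X(a)&\ge\sigma_a+\Big(\frac\lambda\kappa-1\Big)(\sigma_a-\hat\sigma_a)+\frac{2g_a-\eta}\kappa\\&\ge\sigma_a^\circ-\frac{g_a+\alpha}\kappa+\frac{2g_a-\eta}\kappa\ \ge\ \sigma_a^\circ+g_a-\frac{\alpha+\eta}\kappa.\end{aligned}$$
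This proves (11).

Now let $I$ be the action chosen by EXP4-IX. If $I$ results in a stop, then $X(I)\le v+\eta$. If it results in a query of box $a$, then (8), or the definition of $u$, gives
$$X(I)\le\sigma_a+\big(|\sigma_a-\hat\sigma_a|+2g_a+\eta\big)/\kappa.$$
The gaps of free steps therefore sum to at most
$$\sum_{\text{steps}}\big[X(a^\circ)-X(I)\big]+\frac1\kappa\Big(3N(\alpha+\eta)+\sum_{\text{queries}}\big(|\sigma_a-\hat\sigma_a|+2g_a\big)\Big).\tag{12}$$

By Lemma 7, with probability at least $1-1/N$ the ideal tracker makes at most $M$ repairs. It then coincides with one of the experts, of which there are at most $(2NA+1)^M$. Both $a^\circ$ and $I$ are determined without the current step's outputs. Thus the first sum in (12) has the same expectation as the corresponding sum of realized surrogate rewards. The EXP4-IX guarantee with $\delta=1/N$ bounds this expectation by $\widetilde O(\sqrt{ANM})$.

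Lemma 7 for the base tracker gives $\sum|\sigma_a-\hat\sigma_a|\le\sqrt{2N\beta}$. The elliptical potential bound gives $\sum g_a\le2\gamma Am\iota$. Moreover,
$$N\alpha=\gamma Am=\big(NA\sqrt{m\beta}\big)^{1/2},\qquad N\eta\le\sqrt{N\beta},\qquad M\le\sqrt{m\beta}.$$
The expectation of (12) is therefore
$$\widetilde O\Big(\sqrt{N\big[\beta+A\sqrt{m\beta}\big]}\Big).\tag{13}$$

Since $N=\widetilde O(n)$ and $\beta=\widetilde O(D_\eta)$, the proposition follows from (9), (13) and the choice between the rules. ∎

**Proof of Theorem 2.** Consider an auxiliary run in which every evaluation in epoch $j$ is projected onto $[\mu^*-\eta_j,\mu^*+\eta_j]$. Proposition 3 applies to each of its epochs, with $D_\eta\le Am+2^j\eta_j^2=\widetilde O(D)$. Summing over epochs gives the claimed bound for this run. We show that, with high probability, no projection changes an evaluation.

Fix $j$ with $\eta_j<1$, and put $\lambda=\kappa2^{j-1}/d\ge\frac12C_0^2\ln(AdT)$. Let $\Phi=\sum\phi\phi^\top$, summed over the deployments of epoch $j-1$.

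In each period of the auxiliary run, the first queried output is deployed whenever its value exceeds $\frac3{16}$. Hence $\Phi$ dominates the sum of $\phi\phi^\top\mathbb I\{\mu^*>\frac3{16}\}$ over these first outputs. Assumption 2 and the matrix Chernoff bound give $\Phi\succeq\frac\lambda2I$ with probability at least $1-de^{-\lambda/8}$.

Condition on all contexts, all potential outputs, the policy's random seeds, and the rewards before epoch $j-1$. Decisions within an epoch do not use that epoch's rewards. So this conditioning fixes the deployments of epoch $j-1$, and their rewards remain independent with the correct means.

On the event $\Phi\succeq\frac\lambda2I$, Hoeffding's inequality gives, for each potential output $\phi$ of epoch $j$,
$$\mathbb P\big(|(\hat\theta_j-\theta)^\top\phi|>\eta_j\big)\le2\exp\big(-2\eta_j^2/\|\phi\|_{\Phi^{-1}}^2\big)\le2e^{-\lambda\eta_j^2}=2(AdT)^{-C_0^2/2}.$$

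Take a union bound over the epochs and the $AT$ potential outputs. For large $C_0$, the real and auxiliary runs coincide with probability at least $1-1/(AT)$. The utilities of the two runs differ by at most $A+1$ per period, so their expected regrets differ by at most $2$. This proves the first claim.

If $\theta$ is known, apply Proposition 3 once, with $\eta=0$ and $n=T$. This gives regret $\widetilde O(m\sqrt{AT})$.

If all $\rho_a$ are known, keep the epochs and the forced stops. At each free step, follow the largest of $\tilde v$ and the true indices of the unqueried boxes. In the auxiliary run, every free step of epoch $j$ then has gap at most $\eta_j$, and the accuracy argument above is unchanged. The regret is $\widetilde O(\sum_j2^j\eta_j)=\widetilde O(\sqrt{dT})$. ∎
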